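# MINIMAX RATES, UP TO LOGARITHMS, FOR THE STATIONARY TAIL OF A STOCHASTIC DIFFERENCE EQUATION

Claude

*Autonomous unpublished manuscript*

One trajectory of length $n$ is observed from a nonnegative scalar equation $X_i=A_iX_{i-1}+B_i$ with tail exponent $\kappa$. The coefficients are unobserved and their joint law is unknown. We assume a moment of order $q>\kappa$, a smoothness condition on the transition law and geometric β-mixing, with a known bound on the constants. We construct one fitted equation whose stationary tail estimates $P\{X_i>x\}$ simultaneously in $x$, without knowledge of $q$. For noninteger $\kappa$, its relative error is minimax up to powers of $\log n$. Apart from such powers, the error is at most $n^{-\varrho}\log x$, where $\varrho=\min(q/(2q+\kappa),1-\kappa/q)$. Extrapolation is therefore possible up to levels of about $\exp(n^{\varrho})$ and, for noninteger $\kappa$, no further. The upper bounds also cover a class of monotone nonlinear recursions. They are applied to ARCH(1) time series.

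*AMS subject classifications.* Primary 62G32, 62M05; secondary 60H25, 62C20.

*Key words and phrases.* ARCH process, extreme quantile, minimax rate, Siegmund duality, stochastic difference equation, tail probability, β-mixing.

## 1. Introduction

Capital reserves and safety margins are set from the probability that a time series exceeds a level which it may never have reached. Every estimator of such a probability must extrapolate. One would like to know how far, and how accurately, the data allow this.

We study the question for stationary solutions of

$$X_i=A_iX_{i-1}+B_i, \tag{1.1}$$

where the $(A_i,B_i)$ are i.i.d. copies of a vector $(A,B)$ in $[0,\infty)^2$. If $EA^\kappa=1$, then under mild conditions the survival function $\bar F$ of $X_i$ is asymptotically a multiple of $x^{-\kappa}$ [Kesten (1973)]. Under further conditions, Goldie (1991) obtained

$$\bar F(x)=c_*x^{-\kappa}\bigl(1+O(x^{-\kappa\rho})\bigr)\qquad\text{for some }\rho>0. \tag{1.2}$$

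The usual method fits a Pareto tail to the $k$ largest observations. Drees (2000) justified it for β-mixing series through weighted approximations of the tail quantile process. For (1.1) he obtained the rate $k^{-1/2}$ for a large class of estimators of $1/\kappa$, where $k=o(n^{2\rho/(2\rho+1)})$. Extreme quantiles were treated by Drees (2003), and bias corrections by de Haan, Mercadier and Zhou (2016). In this theory dependence inflates the variance, while the rate is set by an asymptotic expansion of $\bar F$. For squared Gaussian ARCH(1) series, $k^{-1/2}$ is then of larger order than $n^{-1/(\kappa+2)}$ (see Section 4).

Faster rates are known when the innovations can be recovered by fitting finitely many parameters; see Berkes, Horváth and Kokoszka (2003) for the tail exponent of GARCH(1,1), and Drees (2008) for the dangers of such assumptions. In (1.1), however, each step has two random inputs and one output, so there are no residuals. Drees, Segers and Warchoł (2015) estimate the law of $A$ from ratios of consecutive large observations. For independent data from a random coefficient regression, Holzmann and Meister (2020) found the optimal rate for the density of the coefficients. These results do not determine how well $\bar F$ can be estimated.

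We determine this accuracy up to powers of $\log n$, under conditions (M1)–(M4) below. These require a moment of order $q>\kappa$, some smoothness of the transition law and geometric β-mixing. They do not include (1.2). Put $L_n:=n^{1/(2q+\kappa)}$, $e:=(\kappa^2+\kappa q-q^2)/(\kappa+q)$ and

$$r_n(x):=\begin{cases}(x^\kappa/n)^{1/2},&1\le x\le L_n,\\ n^{-q/(2q+\kappa)}\bigl(\min(x,n^{1/q})/L_n\bigr)^{\max(e,0)},&x\ge L_n.\end{cases} \tag{1.3}$$

This function is nondecreasing, with largest value

$$\delta_n:=n^{-\min(q/(2q+\kappa),\,1-\kappa/q)}.$$

Ignoring powers of $\log n$, we show that one estimator has relative error at most $r_n(x)\log(2x)$ at all levels up to $\exp(1/\delta_n)$. If $\kappa$ is not an integer, no estimator does better in the minimax sense at any sufficiently large level.

Up to $L_n$, the rate is that of the empirical distribution function. The sample maximum is of the much larger order $n^{1/\kappa}$. Yet if $q/\kappa$ is at least the golden ratio $(1+\sqrt5)/2$, then $e\le0$, and passing from $L_n$ to any power of $n$ costs only logarithmic factors. For smaller $q/\kappa$ the error grows until the level $n^{1/q}$ and then stops growing polynomially.

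The proofs use several classical tools: a test function argument in the manner of Goldie (1991), the duality of monotone Markov chains [Siegmund (1976), Asmussen and Sigman (1996)], a perturbation series for stationary laws [Schweitzer (1968)], and minimum distance fitting, which Beran and Millar (1994) applied to random coefficient regression. The main new step is a stability theorem, given in Section 2. It says that two recursions whose transition laws are close in a weak sense have nearly the same stationary tail, in relative terms, over an exponentially long range. Section 3 contains the estimator and the lower bound, and Section 4 treats examples. The proofs are in Section 5.

## 2. Stability of stationary tails

We allow the recursion $X_i=\Psi_i(X_{i-1})$ to be nonlinear. The $\Psi_i$ are i.i.d. copies of a random map $\Psi$ of $[0,\infty)$ into itself such that, for some random variable $A\ge0$,

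$$0\le\Psi(x')-\Psi(x)\le A(x'-x),\qquad \Psi(x)\ge Ax,\qquad 0\le x\le x'. \tag{2.1}$$

With $B:=\Psi(0)$ we have $\max(Ax,B)\le\Psi(x)\le Ax+B$, and $\Psi(x)/x$ decreases to $A$. The law $\mu$ of $\Psi$ is called *affine* if $\Psi(x)=Ax+B$. Let

$$T_\mu(u,y):=P\{u\Psi(1/u)>y\}\quad(u>0),\qquad T_\mu(0,y):=P\{A>y\}.$$

In the affine case, $T_\mu(u,y)=P\{A+uB>y\}$.

Fix $K\ge2$. For $0<q\le K$, let $\mathcal P(q)$ be the set of laws with the following properties.

**(M1)** For some $\kappa=\kappa_\mu\in[1/K,q-1/K]$,
$$EA^\kappa=1,\qquad EA^{\kappa/2}\le1-1/K,\qquad EB^{\kappa/2}\ge1/K.$$

**(M2)** $E(1+A+B)^q\le K$.

**(M3)** For every $y>0$ there is a polynomial $p_y$ of degree at most $K$ such that
$$|T_\mu(u,y)-p_y(u)|\le K(u/y)^q,\qquad 0\le u\le y.$$

**(M4)** The β-mixing coefficients of the stationary solution satisfy $\beta(k)\le K\exp(-k/K)$.

Conditions (M1), (M2) and (M4) are quantitative forms of the properties used in Section 4 of Drees (2000). Condition (M3) is additional, and is verified for examples in Section 4. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and may change between occurrences.

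**LEMMA 2.1.** *Under* (M1) *and* (M2) *there is a unique stationary distribution $\pi_\mu$. Its survival function satisfies $ct^{-\kappa}\le\bar F_\mu(t)\le Ct^{-\kappa}$ for $t\ge1$.*

To compare two tails we follow a threshold backward in time. Let $\Phi_N:=\Psi_1\circ\dots\circ\Psi_N$. For $t\ge0$, define $t_0:=t$ and $t_N\in\{-\infty\}\cup[0,\infty]$ by

$$\{x\ge0:\Phi_N(x)>t\}=\{x\ge0:x>t_N\}.$$

This is the dual Markov chain, and $\pm\infty$ are absorbing states. Put $U_\mu(t,J):=\sum_{N\ge0}P\{t_N\in J\}$ for Borel sets $J\subset[0,\infty)$. Let $J_0:=[0,1]$ and $J_j:=(2^{j-1},2^j]$ for $j\ge1$. For a distribution $\lambda$ on $[0,\infty)$, write $\lambda\otimes\nu$ for the law of $(X,\Psi(X))$ when $X\sim\lambda$ and $\Psi\sim\nu$ are independent.

**LEMMA 2.2.** *Let $\mu\in\mathcal P(q)$ and $\nu\in\mathcal P(\tilde q)$. For $t\ge0$ and $j\ge0$,*

$$U_\nu(t,J_j)\le C\min\bigl(1,2^{j\kappa_\nu}\bar F_\nu(t)\bigr). \tag{2.2}$$

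*With $D(s):=(\pi_\mu\otimes\nu)([0,\infty)\times(s,\infty))-\bar F_\mu(s)$,*

$$\bar F_\nu(t)-\bar F_\mu(t)=\int D(s)\,U_\nu(t,ds). \tag{2.3}$$

Let $\mathcal S$ consist of two types of sets:

- the rectangles $\{(x,x'):x\in I,\ x'>t\}$, with $I\subset[0,\infty)$ an interval and $t\in\mathbb R$;
- the sets $\{(x,x'):x\in I,\ x'>yx\}$, with $I\subset(0,\infty)$ an interval and $y>0$.

We measure the discrepancy of two laws by

$$d(\mu,\nu):=\sup_{S\in\mathcal S}\Bigl|\sqrt{(\pi_\mu\otimes\nu)(S)}-\sqrt{(\pi_\mu\otimes\mu)(S)}\Bigr|.$$

A bound $d(\mu,\nu)\le\eta$ places no direct restriction on sets whose probabilities are below $\eta^2$.

For $0<\eta<1$ and $1\le x\le\infty$, let

$$\begin{gathered}v(R,M):=\eta M^{\kappa/2}R^{(\kappa-q)/2},\qquad w(R,M):=R^\kappa M^{-q},\\ r(\eta,x):=\sup_{1\le R\le M\le x}\min\bigl(v(R,M),w(R,M)\bigr).\end{gathered} \tag{2.4}$$

A calculation in Section 5 shows that $r(n^{-1/2},x)=r_n(x)$.

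**THEOREM 2.1.** *Let $\mu\in\mathcal P(q)$ and $\nu\in\mathcal P(\tilde q)$ with $\tilde q\ge q$, and put $\kappa=\kappa_\mu$. If $d(\mu,\nu)\le\eta\le1/2$, then*

$$|\kappa_\nu-\kappa|\le C\,r(\eta,\infty)\log(1/\eta) \tag{2.5}$$

*and, for all $x\ge1$,*

$$\Bigl|\frac{\bar F_\nu(x)}{\bar F_\mu(x)}-1\Bigr|\le C\,x^{|\kappa_\nu-\kappa|}\,r(\eta,x)\log(1/\eta)\log(2x). \tag{2.6}$$

The variables in (2.4) describe a change of the coefficient law near $A=R$, $B=M$. Its relative effect on the tail beyond $M$ is about $R^\kappa$ times its mass. Condition (M2) limits this effect to $w$, and the requirement that the change go undetected limits it to $v$. The proof of Theorem 3.2 makes this precise.

## 3. Estimators of tail probabilities and their optimality

Let $X_0,\dots,X_n$ be observed from the stationary solution. Denote by $Q_n$ the empirical distribution of the $n$ pairs $(X_{i-1},X_i)$, and by $\pi_n$ its first marginal. Call a law $\nu$ *admissible* if

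$$d_n(\nu):=\sup_{S\in\mathcal S}\Bigl|\sqrt{(\pi_n\otimes\nu)(S)}-\sqrt{Q_n(S)}\Bigr|\le n^{-1/2}\log^2n.$$

Let $\hat q$ be the supremum of all $\tilde q\le K$ for which $\mathcal P(\tilde q)$ contains an admissible law. Choose an admissible $\hat\mu\in\mathcal P(\tilde q)$ with $\tilde q\ge\hat q-1/n$; if there is none, choose $\hat\mu$ arbitrarily. The estimator is $\bar F_{\hat\mu}$. It depends on $K$, but not on $q$ or on a threshold. The bounds below hold for every such choice on one common event.

**THEOREM 3.1.** *There is $n_0=n_0(K)$ with the following property. Let $n\ge n_0$, $q\le K$ and $\mu\in\mathcal P(q)$, and define $r_n$ and $\delta_n$ with $\kappa=\kappa_\mu$. With probability at least $1-1/n$, the law $\mu$ is admissible, and every admissible $\nu\in\mathcal P(\tilde q)$ with $\tilde q\ge q-1/n$ satisfies*

$$\Bigl|\frac{\bar F_\nu(x)}{\bar F_\mu(x)}-1\Bigr|\le C\,r_n(x)\log(2x)\log^3n\qquad\text{for all }1\le x\le\exp\Bigl(\frac1{\delta_n\log^3n}\Bigr), \tag{3.1}$$

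*as well as $|\kappa_\nu-\kappa|\le C\delta_n\log^3n$. In particular, these bounds hold for $\nu=\hat\mu$.*

If $q$ is given, the values $\bar F_\nu(x)$ for admissible $\nu\in\mathcal P(q)$ thus form a simultaneous confidence band, whose relative width is controlled by (3.1). Quantiles are obtained by inversion.

**COROLLARY 3.1.** *Let $\mu\in\mathcal P(q)$. Suppose that $F_\mu$ has a density $f$ for large $x$, with $\liminf_{x\to\infty}xf(x)/\bar F_\mu(x)>0$. Let $p_n\to0$ with $\delta_n\log(1/p_n)\log^3n\to0$, and put $x_n:=F_\mu^{-1}(1-p_n)$. Then*

$$F_{\hat\mu}^{-1}(1-p_n)/x_n-1=O_P\bigl(r_n(x_n)\log(1/p_n)\log^3n\bigr).$$

The next result shows that (3.1) is sharp up to powers of $\log n$, even when the equation is known to be affine.

**THEOREM 3.2.** *Let $0<\kappa<q$ with $\kappa$ not an integer, and let $K\ge K_0(q,\kappa)$. There are an affine $\mu_0\in\mathcal P(q)$ with exponent $\kappa$ and constants $c,C,x_0$, depending only on $q$ and $\kappa$, with the following property. For every sequence $x_n\ge x_0$ and all large $n$, there is an affine $\mu_n\in\mathcal P(q)$ such that*

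$$\frac{\bar F_{\mu_0}(x_n)}{\bar F_{\mu_n}(x_n)}\ge1+c\,\frac{r_n(x_n)\log x_n}{\log^5n},\qquad c\le\frac{(\kappa_{\mu_n}-\kappa)\log^4n}{r_n(x_n)}\le C, \tag{3.2}$$

*while the total variation distance between the laws of $(X_0,\dots,X_n)$ under $\mu_0$ and $\mu_n$ tends to $0$. Consequently, all estimators $\hat p_n$ satisfy*

$$\liminf_{n\to\infty}\max_{\mu\in\{\mu_0,\mu_n\}}P_\mu\Bigl\{\Bigl|\frac{\hat p_n}{\bar F_\mu(x_n)}-1\Bigr|\ge\frac14\min\Bigl(1,c\,\frac{r_n(x_n)\log x_n}{\log^5n}\Bigr)\Bigr\}\ge\frac12. \tag{3.3}$$

**REMARK 1.** (i) The relative error of $\bar F_{\hat\mu}(x_n)$ tends to $0$ if $\log x_n=o(1/(\delta_n\log^3n))$. For noninteger $\kappa$, no estimator achieves this uniformly once $\log x_n\ge\delta_n^{-1}\log^5n$.

(ii) Taking $x_n=n^{1/q}$ in (3.2) shows that, for noninteger $\kappa$, $\delta_n$ is also the minimax rate for the extreme value index $1/\kappa$, up to powers of $\log n$.

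(iii) We do not claim that the logarithmic factors are sharp. The estimator is defined by an infinite-dimensional search, and its computation is not addressed here.

## 4. ARCH time series and other examples

For $\Psi(x)=\max(Ax,B)$, condition (M3) follows from (M2), because $0\le T_\mu(u,y)-P\{A>y\}\le P\{uB>y\}$. For affine laws it suffices to have smoothness in one direction.

**LEMMA 4.1.** *An affine law with $E(A+B)^q<\infty$ satisfies* (M3) *for large $K$ in each of the following cases.*

(i) *The functions $H_b(y):=P\{A>y\mid B=b\}$ satisfy $\sup_{b\ge0,\,y>0}|y^lH_b^{(l)}(y)|<\infty$ for $1\le l\le\lceil q\rceil$.*

(ii) *$(A,B)=W\cdot(A',B')$, where $W>0$ is independent of $(A',B')$, and $G(y):=P\{W>y\}$ satisfies $\sup_{y>0}|y^{q+l}G^{(l)}(y)|<\infty$ for $0\le l\le\lceil q\rceil$.*

The squares of an ARCH(1) series solve (1.1) with $(A,B)=Z^2(\alpha_1,\alpha_0)$, where $\alpha_0,\alpha_1>0$. Suppose that $Z$ is standard normal and $E\log(\alpha_1Z^2)<0$. Then (ii) holds for every $q$, and the series is geometrically β-mixing [Doukhan (1994), Section 2.4]. So for every $q>\kappa$ its law belongs to $\mathcal P(q)$ when $K$ is large. Theorem 3.1 with large $q$ gives the following result.

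**COROLLARY 4.1.** *Consider a stationary squared Gaussian ARCH(1) series and let $\varepsilon>0$. If $K$ is large enough, then for all large $n$, with probability at least $1-1/n$,*

$$|\bar F_{\hat\mu}(x)/\bar F(x)-1|\le n^{-1/2+\varepsilon}\log(2x)\qquad\text{for all }1\le x\le\exp(n^{1/2-\varepsilon}).$$

The estimator uses neither normality nor the proportionality of $A$ and $B$.

For comparison, (1.2) forces $\rho\le1/\kappa$ in this model. Indeed, suppose that it holds with $\kappa\rho=1+\varepsilon$, where $0<\varepsilon\le1$. With $b=\alpha_0/\alpha_1$ we then have, for all $x>0$,

$$P\{X+b>x\}=c_*x^{-\kappa}+c_*\kappa b\,x^{-\kappa-1}+O(x^{-\kappa-1-\varepsilon}).$$

Replacing $x$ by $x/A$ and taking expectations produces a nonzero term of order $x^{-\kappa-1}$ in $\bar F(x)$, a contradiction. For $\kappa=2$, for instance, the rate $k^{-1/2}$ from the Introduction is therefore slower than $n^{-1/4}$.

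## 5. Proofs

Throughout, $\ell:=\log n$, $\Pi_N:=A_1\cdots A_N$ and $Y_N:=\Phi_N(0)$.

We first evaluate (2.4). Put $L:=\eta^{-2/(2q+\kappa)}$ and $L_*:=\eta^{-2/q}$. For fixed $M$, the function $v$ decreases in $R$ and $w$ increases. Hence the maximum of $\min(v,w)$ over $R\in[1,M]$ is as follows.

- For $M\le L$ it is $\eta M^{\kappa/2}$, attained at $R=1$.
- For $L\le M\le L_*$ it is $L^{-q}(M/L)^e$, attained at $R=(M/L)^{(2q+\kappa)/(q+\kappa)}$.
- For $M\ge L_*$ it is $M^{\kappa-q}$, attained at $R=M$.

This gives (1.3). It also shows that the supremum in (2.4) is attained with $M\le L_*$, and that $r(\eta,L_*)=r(\eta,\infty)\ge L_*^{\kappa-q}$. Since $e\le\kappa/2$, we have for $\lambda\ge1$

$$r(\eta,\lambda x)\le\lambda^{\kappa/2}r(\eta,x),\qquad r(\lambda\eta,x)\le\lambda\,r(\eta,x). \tag{5.1}$$

**PROOF OF LEMMA 2.1.** By (2.1), $0\le Y_{N+1}-Y_N\le\Pi_NB_{N+1}$, so $Y_N$ increases to a limit $Y$. For $s=\kappa/2$ and for $s=\max(\kappa/2,\kappa-1)$, convexity and (M1) give $EA^s\le1-c$. By subadditivity or Minkowski's inequality,

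$$E(Y-Y_N)^s\le C(1-c)^N,\qquad N\ge0. \tag{5.2}$$

Since $|\Phi_N(x)-Y_N|\le\Pi_Nx\to0$, the law of $Y$ is the unique stationary distribution.

Let $X$ have this law and be independent of $\Psi$. By stationarity,

$$I(t):=E\bigl[\min(\Psi(X),t)^\kappa-\min(AX,t)^\kappa\bigr]=t^\kappa EH\bigl((X/t)^\kappa\bigr),$$

where $H(z):=\min(z,1)-E\min(A^\kappa z,1)$. We have $H(z)=E(A^\kappa z-1)_+$ for $z\le1$ and $H(z)=E(1-A^\kappa z)_+$ for $z\ge1$. Hence $0\le H(z)\le\min(1,Kz^{q/\kappa})$. Moreover, $H(1)\ge E(1-A^{\kappa/2})\ge1/K$, so $H\ge1/(2K)$ on $[1,1+1/(2K)]$.

Now $I(t)\le E[(AX+B)^\kappa-(AX)^\kappa]$. This is at most $EB^\kappa$ if $\kappa\le1$, and at most $CE[B^\kappa+B(AX)^{\kappa-1}]$ otherwise. Thus $I(t)\le C$ by (M2) and (5.2). It follows that $P\{t<X\le(1+c)t\}\le Ct^{-\kappa}$, and summation gives the upper bound.

For the lower bound, observe that

$$E\bigl[\Psi(X)^{\kappa/2}-(AX)^{\kappa/2}\bigr]=(1-EA^{\kappa/2})EX^{\kappa/2}\ge K^{-2}.$$

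The event $\{\Psi(X)>t\}$ contributes at most $Ct^{-\kappa/2}$ to this expectation. Since $(\sqrt a-\sqrt b)^2\le a-b$ for $a\ge b\ge0$, Jensen's inequality gives $I(t)\ge c$ for $t\ge C$. On the other hand, for $0<\varepsilon<1$,

$$I(t)\le t^\kappa\bar F_\mu(\varepsilon t)+Kt^{\kappa-q}E[X^q;X\le\varepsilon t]\le t^\kappa\bar F_\mu(\varepsilon t)+C\varepsilon^{q-\kappa}.$$

A small fixed $\varepsilon$ gives the lower bound for large arguments. Monotonicity extends it to $[1,\infty)$. □

**PROOF OF LEMMA 2.2.** All maps in this proof have law $\nu$. Set $\bar F(-\infty)=1$ and $\bar F(\infty)=0$. By stationarity, $\bar F_\nu(t_N)$ is a martingale. The probability that the dual chain ever visits $J_j$ is therefore at most $\bar F_\nu(t)/\bar F_\nu(2^j)$. By Lemma 2.1 and the strong Markov property, (2.2) follows once we show $U_\nu(t,J_j)\le C$ for $t\in J_j$.

For such $t$ we have $P\{|Y-t|\le2^{j-2}\}\le1-c$. This follows from the upper bound of Lemma 2.1 for large $j$, and from its lower bound for the remaining $j$. If $t_N\in J_j$, then $\Phi_N(t_N)=t$ by continuity, and so

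$$|Y-t|\le Y-Y_N+2^j\Pi_N\le2^j(Y-Y_N+\Pi_N).$$

By (5.2) and (M1), there is $N_0=N_0(K)$ such that $\sup_{N\ge N_0}(Y-Y_N+\Pi_N)\le1/4$ with probability at least $1-c/2$. Thus, from any point of $J_j$, the chain makes no visit to $J_j$ from time $N_0$ on with probability at least $c/2$. The expected number of visits is at most $2N_0/c$, which proves (2.2).

With $D(\pm\infty)=0$, we have $E\bar F_\mu(t_{N+1})-E\bar F_\mu(t_N)=ED(t_N)$. Therefore

$$\sum_{i<N}ED(t_i)=\bar F_\nu(t)-\bar F_\mu(t)+E\bigl[\bar F_\mu(t_N)-\bar F_\nu(t_N)\bigr].$$

By (2.2), almost surely $t_N$ is eventually $-\infty$ or tends to $\infty$. So the last expectation tends to $0$. The series converges absolutely by (2.2), because Markov's inequality gives $|D(s)|\le Cs^{-1/(2K)}$. □

**PROOF OF THEOREM 2.1.** Since $\tilde q\ge q$, both laws satisfy (M2) and (M3) with exponent $q$. Write $\pi=\pi_\mu$, $\Delta:=T_\nu-T_\mu$ and $\omega(y):=\min(1,y^{-q})$. If $S\in\mathcal S$ has probability at most $p$ under both $\pi\otimes\mu$ and $\pi\otimes\nu$, then

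$$|(\pi\otimes\nu)(S)-(\pi\otimes\mu)(S)|\le2\eta\sqrt p. \tag{5.3}$$

*Step 1: extrapolation of the transition law.* We claim that, for $y>0$ and $0<h\le\min(1,y)$,

$$\sup_{0\le u\le h}|\Delta(u,y)|\le C\bigl(\eta h^{-\kappa/2}\omega(y)^{1/2}+(h/y)^q\bigr). \tag{5.4}$$

By Lemma 2.1 there is $\Lambda=\Lambda(K)\ge2$ such that the intervals

$$I_l:=(\Lambda^{2l}/h,\ \Lambda^{2l+1}/h],\qquad l=0,\dots,\lfloor K\rfloor,$$

satisfy $ch^\kappa\le\pi(I_l)\le Ch^\kappa$. For $u\le1$, both $T_\mu(u,y)$ and $T_\nu(u,y)$ are at most $K\omega(y)$. Applying (5.3) to $\{x\in I_l,\ x'>yx\}$ gives

$$\Bigl|\frac1{\pi(I_l)}\int_{I_l}\Delta(1/x,y)\,\pi(dx)\Bigr|\le C\eta h^{-\kappa/2}\omega(y)^{1/2}.$$

By (M3), $\Delta(\cdot,y)$ is within $2K(h/y)^q$ on $[0,h]$ of a polynomial $p$ of degree at most $K$. The average of $p(1/x)$ over $I_l$ equals $p(u_l)$ for some $u_l\in[\Lambda^{-2l-1}h,\Lambda^{-2l}h]$. These points are at least $ch$ apart. Lagrange interpolation gives $\sup_{[0,h]}|p|\le C\max_l|p(u_l)|$, and (5.4) follows.

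*Step 2: the error after one transition.* Fix $t\ge1$ and write $D(t)=\sum_{j\ge0}D_j$, where

$$D_j:=(\pi\otimes\nu-\pi\otimes\mu)(J_j\times(t,\infty)).$$

Put $z=2^j$ and $R=t/z$. On $J_j$ we have $\Psi(x)\le(A+B)z$. So the rectangle has probability at most $Cz^{-\kappa}\omega(R)$ under both measures, and

$$|D_j|\le Cz^{-\kappa}\omega(R),\qquad |D_j|\le C\eta z^{-\kappa/2}\omega(R)^{1/2}. \tag{5.5}$$

Furthermore, for every $0<h\le\min(1,R)$,

$$|D_j|\le Cz^{-\kappa}\bigl(\eta h^{-\kappa/2}\omega(R)^{1/2}+(h/R)^q\bigr). \tag{5.6}$$

If $h<2/z$, this follows from the second bound in (5.5). Otherwise $j\ge1$ and $D_j=\int_{J_j}\Delta(1/x,t/x)\,\pi(dx)$, where $1/x\le h$ and $t/x\ge R$. Then (5.4) applies.

Suppose that $R\ge1$. Taking $h=R/M$, we obtain from (5.5) and (5.6)

$$t^\kappa|D_j|\le C\min\Bigl(w(R,R),\ v(R,t),\ \inf_{M\ge R}\bigl[v(R,M)+w(R,M)\bigr]\Bigr). \tag{5.7}$$

This minimum is at most $2r(\eta,t)$. To see this, recall that $v$ increases in $M$ and $w$ decreases. If $w(R,R)\le v(R,R)$, use the first entry. If $v(R,t)\le w(R,t)$, use the second. Otherwise $v(R,M)=w(R,M)$ for some $M\in[R,t]$, and we use the third.

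If $R<1$, take $h=R/M$ with $M\ge1$. This gives the right-hand side of (5.7) at $R=1$, multiplied by $R^{\kappa/2}$. These terms therefore sum to at most $Cr(\eta,t)$.

There are at most $C\log(1/\eta)$ indices with $1\le R\le L_*$. Indices with $R>L_*$ occur only if $t>L_*$, and by the first entry of (5.7) their total is at most $CL_*^{\kappa-q}\le Cr(\eta,t)$. Finally, for $0\le t\le1$, (5.3) gives $|D(t)|\le2\eta=2r(\eta,1)$. Altogether,

$$\sup_{t\in J_j}|D(t)|\le C\,2^{-j\kappa}r(\eta,2^j)\log(1/\eta),\qquad j\ge0. \tag{5.8}$$

*Step 3: the stationary tail.* Lemmas 2.1 and 2.2 and (5.8) give

$$|\bar F_\nu(x)-\bar F_\mu(x)|\le C\log(1/\eta)\sum_{j\ge0}\min\bigl(1,(2^j/x)^{\kappa_\nu}\bigr)2^{-j\kappa}r(\eta,2^j).$$

Each term with $2^j\le x$ is at most $x^{-\kappa+|\kappa_\nu-\kappa|}r(\eta,x)$. By (5.1), the other terms sum to at most $Cx^{-\kappa}r(\eta,x)$. Division by $\bar F_\mu(x)\ge cx^{-\kappa}$ proves (2.6).

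*Step 4: the exponent.* We have

$$E_\nu A^\kappa-1=\kappa\int_0^\infty y^{\kappa-1}\Delta(0,y)\,dy.$$

Apply (5.4) with $h=y/M$, together with $|\Delta(0,y)|\le K\omega(y)$. The argument following (5.7), with $R=y$ and $t=\infty$, gives $y^\kappa|\Delta(0,y)|\le C\min(1,y^{\kappa/2})r(\eta,\infty)$. We use this bound for $y\le L_*$, and the bound $Ky^{\kappa-q}$ for $y>L_*$. It follows that $|E_\nu A^\kappa-1|\le Cr(\eta,\infty)\log(1/\eta)$.

The convex function $s\mapsto E_\nu A^s$ is at most $1$ at $0+$, at most $1-1/K$ at $\kappa_\nu/2$, and equal to $1$ at $\kappa_\nu$. Comparison with the two chords yields

$$|E_\nu A^s-1|\ge c|s-\kappa_\nu|,\qquad 1/K\le s\le\tilde q. \tag{5.9}$$

Taking $s=\kappa$ proves (2.5). □

**PROOF OF THEOREM 3.1.** We use two known facts. First, the Vapnik–Chervonenkis inequalities for relative deviations [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1] imply that the empirical distribution $Q_m'$ of $m$ independent observations from $Q$ satisfies

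$$P\Bigl\{\sup_{S\in\mathcal S}\bigl|\sqrt{Q'_m(S)}-\sqrt{Q(S)}\bigr|>\varepsilon\Bigr\}\le8\,s(2m)\exp(-m\varepsilon^2/4).$$

Here $s$ is the shatter coefficient of $\mathcal S$. It grows polynomially, because each set is an intersection of at most three half-planes. Second, if $m$ blocks of a β-mixing series are separated by gaps of length $k$, their joint law is within $(m-1)\beta(k)$ in total variation of the product of their laws [Eberlein (1984)].

Split the pairs $(X_{i-1},X_i)$ according to the residue of $i$ modulo $l=\lceil C\ell\rceil$, where $n\beta(l-2)\le n^{-3}$. Apply the two facts to each group, with $Q=\pi_\mu\otimes\mu$. Since $Q_n$ is a convex combination of the empirical distributions of the groups, with probability at least $1-1/n$,

$$\sup_{S\in\mathcal S}\bigl|\sqrt{Q_n(S)}-\sqrt{Q(S)}\bigr|\le\varepsilon_n:=C\ell n^{-1/2}. \tag{5.10}$$

We work on this event. For any $\nu$ satisfying (2.1) and any $S\in\mathcal S$, the function $g(x):=\nu\{(x,\Psi(x))\in S\}$ is monotone on an interval and zero elsewhere. Its level sets $\{g>s\}$ are thus intervals. Write $\pi_n(g)=\int_0^1\pi_n\{g>s\}\,ds$, and likewise for $\pi_\mu$. Then (5.10) and the triangle inequality in $L_2(0,1)$ give

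$$\bigl|\sqrt{\pi_n(g)}-\sqrt{\pi_\mu(g)}\bigr|\le\varepsilon_n.$$

Hence $|d_n(\nu)-d(\mu,\nu)|\le2\varepsilon_n$ for all $\nu$. For $n\ge n_0$, the law $\mu$ is therefore admissible, so $\hat q\ge q$. Moreover, every admissible $\nu$ has $d(\mu,\nu)\le\eta:=2\ell^2n^{-1/2}$.

If $\tilde q\ge q$, apply Theorem 2.1. By (5.1), $r(\eta,x)\le2\ell^2r_n(x)$. So (2.5) gives the bound for $\kappa_\nu$. This in turn bounds the factor $x^{|\kappa_\nu-\kappa|}$ on the range in (3.1), and (2.6) gives (3.1).

If $q-1/n\le\tilde q<q$ and $n\ge2K$, both laws belong to the class $\mathcal P(\tilde q)$ defined with $2K$. Replacing $q$ by $\tilde q$ in (2.4) increases $v$ and $w$ by at most the factor $M^{1/n}$. This factor is bounded, since only $M\le n^{1/\tilde q}$ matters. The same conclusions follow. □

**PROOF OF COROLLARY 3.1.** By Lemma 2.1, $\log x_n\asymp\log(1/p_n)$. Put $\zeta_n:=r_n(x_n)\ell^3\log(1/p_n)$, so that $\zeta_n\to0$. By (3.1) and (5.1), with probability tending to $1$ we have $|\log\bar F_{\hat\mu}-\log\bar F_\mu|\le C\zeta_n$ on $[x_n/2,2x_n]$. By the assumption on $f$, there is a constant $\lambda$ such that $\log\bar F_\mu$ differs from $\log p_n$ by more than $C\zeta_n$ at both points $x_n\exp(\pm\lambda\zeta_n)$. The estimated quantile lies between these points. □

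**PROOF OF THEOREM 3.2.** In this proof constants depend only on $q$ and $\kappa$. We identify an affine law with the law of $(A,B)$.

Let $m:=\lceil q\rceil-1$. Suppose that a function $H$ satisfies $|H|\le\Gamma$ on $\mathbb R$ and $|y^lH^{(l)}(y)|\le\Gamma$ for $y>0$, $1\le l\le m+1$. Then

$$\Bigl|H(y-s)-\sum_{l=0}^mH^{(l)}(y)\frac{(-s)^l}{l!}\Bigr|\le C\Gamma(s/y)^q,\qquad y>0,\ s\ge0. \tag{5.11}$$

Indeed, for $s\le y/2$ the Taylor remainder is at most $C\Gamma(s/y)^{m+1}$. For $s>y/2$ every term is at most $C\Gamma(s/y)^m$.

*Step 1: the two laws.* Let $\psi$ be the probability density on $[0,\infty)^2$ proportional to

$$(1+a)^{-1}(1+b)^{-1}(2+a+b)^{-q}\log^{-4}(2+a+b).$$

It has a finite moment of order $q$. Let $\mu_0$ be a mixture of $\psi$ and the point masses at $(2,0)$ and $(0,1)$, with positive weights $\theta_1,\theta_2,\theta_3$ such that $EA^\kappa=1$. Such weights exist for small $\theta_1$.

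We use the Kesten–Goldie theorem [Goldie (1991), Theorem 4.1]: if $EA^\kappa=1$, $EA^\kappa\log^+A<\infty$, $EB^\kappa<\infty$ and the law of $\log A$ given $A>0$ is nonarithmetic, then $t^\kappa\bar F(t)$ has a finite limit. Together with Lemma 2.1 it gives

$$\bar F_{\mu_0}(t)\sim c_*t^{-\kappa},\qquad c_*>0. \tag{5.12}$$

Fix an integer $J\ge q+1$ and a smooth probability density $k$ supported in $(1,2)$. Since $\kappa$ is not an integer, the functions $1,a,\dots,a^{J-1},a^\kappa$ are linearly independent on $(1,2)$. So there is a smooth $g$, supported in $(1,2)$, with

$$\int a^jg(a)\,da=0\quad(0\le j<J),\qquad\int a^\kappa g(a)\,da=1.$$

The constant $x_0\ge3$ will be fixed in Step 3. Let $(R,M)$ attain the supremum defining $r(n^{-1/2},x_n/x_0)$, with $M\le n^{1/q}$. For a small constant $c_0$, put

$$\tau:=c_0\ell^{-4}r_n(x_n/x_0),\qquad\varepsilon:=\tau R^{-\kappa},\qquad\sigma(a,b):=\frac{\varepsilon}{RM}\,g(a/R)\,k(b/M).$$

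By (2.4),

$$\varepsilon=c_0\ell^{-4}\min\bigl(M^{-q},\ n^{-1/2}M^{\kappa/2}R^{-(\kappa+q)/2}\bigr). \tag{5.13}$$

Define $\mu_n:=\mu_0-\sigma(a,b)\,da\,db$. On the support of $\sigma$ we have $\psi\ge c\ell^{-4}M^{-q}/(RM)$, and $\int\sigma=0$. Hence $\mu_n$ is a probability measure if $c_0$ is small.

We check (M1)–(M4) for both laws, with a constant independent of $n$. By (5.13), $\int(1+a+b)^q|\sigma|\le C\ell^{-4}$. This gives (M2), and shows that $E_{\mu_n}A^s\to E_{\mu_0}A^s$ uniformly for $0<s\le q$. Since $E_{\mu_n}A^\kappa=1-\tau$, the exponent $\kappa_n$ of $\mu_n$ exists, exceeds $\kappa$ and tends to $\kappa$. Condition (M1) follows. The derivative of $E_{\mu_n}A^s$ is bounded near $s=\kappa$, so with (5.9) we obtain

$$c\tau\le\kappa_n-\kappa\le C\tau. \tag{5.14}$$

The two point masses contribute constants to $T(u,y)$ for $u\le y$. To the remaining parts, apply (5.11) with $s=ub$ and integrate over $b$.

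- For $H(y)=\int_{\max(y,0)}^\infty\psi(a,b)\,da$, we may take $\Gamma(b)=C\psi(0,b)+\int\psi(a,b)\,da$.
- For $H(y)=\int_y^\infty\sigma(a,b)\,da$, we may take $\Gamma(b)=C\varepsilon k(b/M)/M$.

In both cases $\int(1+b)^q\Gamma(b)\,db\le C$, which gives (M3).

Finally, both chains jump to $1$ with probability at least $\theta_3$ from every state. This gives (M4). By Doeblin's contraction it also gives

$$\|\pi_{\mu_n}-\pi_{\mu_0}\|_{TV}\le C\varepsilon\to0. \tag{5.15}$$

*Step 2: the trajectories cannot be distinguished.* For $x>0$, put $\xi:=xR/M$, $\xi_-:=\min(1,\xi)$ and $\xi_+:=\max(1,\xi)$. The difference of the transition laws from $x$ has density

$$s_x(y)=\frac\varepsilon M\int g(a)\,k(y/M-a\xi)\,da.$$

At $x=0$ the transition laws coincide. The function $s_x$ is supported in $[M\xi_+,4M\xi_+]$, and

$$|s_x(y)|\le C\varepsilon\,\xi_-^J/(M\xi_+). \tag{5.16}$$

For $\xi\le1$ this follows from a Taylor expansion of $k$ and the vanishing moments of $g$. For $\xi>1$ it follows from the boundedness of $g$.

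On this support, $y/x\asymp R':=R/\xi_-\ge1$. The absolutely continuous part of the transition law under $\mu_0$ therefore has density at least

$$\frac{\theta_1}x\int_0^{1/2}\psi\Bigl(\frac{y-b}x,b\Bigr)db\ge\frac{c}{M\xi_+\,(R')^q\log^4(2R')}.$$

So the $\chi^2$-divergence of the two transition laws satisfies

$$\chi^2(x)\le C\varepsilon^2\xi_-^{2J}(R')^q\log^4(2R')\le C\varepsilon^2R^q\ell^4\,\xi_-^q.$$

Since $\kappa_n>\kappa$, both stationary survival functions are at most $Ct^{-\kappa}$. Under either stationary law $\pi$, therefore,

$$\int\xi_-^q\,d\pi\le C(R/M)^\kappa. \tag{5.17}$$

By (5.13), $n\int\chi^2\,d\pi_{\mu_n}\le C\ell^{-4}$. This quantity bounds the Kullback–Leibler divergence between the two trajectory laws when both start from $\pi_{\mu_n}$. Pinsker's inequality and (5.15) show that the total variation distance between the stationary trajectory laws tends to $0$.

*Step 3: the tails differ.* Write $x=x_n$, $\bar F_0=\bar F_{\mu_0}$ and $\bar F_n=\bar F_{\mu_n}$. By (2.3),

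$$\bar F_0(x)-\bar F_n(x)=\int G(t)\,U_{\mu_n}(x,dt),\qquad G(t):=\iint\sigma(a,b)\,\bar F_0\Bigl(\frac{t-b}a\Bigr)da\,db.$$

For $t<M$ we have $G(t)=0$. For all $t$, (5.16) and (5.17) give $|G(t)|\le C\tau M^{-\kappa}$. By (5.12), $\int a^\kappa g=1$ and $R\le M$, there is a constant $C_0\ge4$ such that

$$G(t)\ge c\tau t^{-\kappa}\ge c\tau\bar F_n(t),\qquad t>C_0M.$$

By (5.14), $M^{\kappa_n-\kappa}$ is bounded. So (2.2) shows that the interval $[M,C_0M]$ contributes at most $C\tau\bar F_n(x)$ in absolute value. With $(t_N)$ the dual chain of $\mu_n$ started at $x$, we obtain

$$\bar F_0(x)-\bar F_n(x)\ge c\tau\sum_{N\ge0}E\bigl[\bar F_n(t_N);\,t_N>C_0M\bigr]-C\tau\bar F_n(x). \tag{5.18}$$

Let $X\sim\pi_{\mu_n}$ be independent of the maps. Since $1+\Phi_N(z)\le(1+z)\prod_{i\le N}(1+A_i+B_i)$, Markov's inequality and Lemma 2.1 give

$$\begin{aligned}E\bigl[\bar F_n(t_N);\,t_N\le C_0M\bigr]&\le P\{\Phi_N(\min(X,2C_0M))>x\}\\&\le C^{N+1}x^{-q}M^{q-\kappa_n}\le C^{N+1}(M/x)^{q-\kappa_n}\bar F_n(x).\end{aligned}$$

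Recall that $E\bar F_n(t_N)=\bar F_n(x)$ and $x/M\ge x_0$. None of the constants so far depends on $x_0$. If $x_0$ is large, each term in (5.18) with $N\le c\log(x/M)$ is thus at least $\bar F_n(x)/2$. Enlarging $x_0$ to absorb the last term of (5.18), we find

$$\bar F_0(x)/\bar F_n(x)-1\ge c\tau\log(x/M).$$

Since $\log(x/M)\ge1$ and $\log M\le\ell/q$, we have $\log(x/M)\ge c\ell^{-1}\log x$. By (5.1), $\tau\asymp\ell^{-4}r_n(x)$. Together with (5.14), this proves (3.2).

If two positive numbers have ratio at least $1+\zeta$, where $0<\zeta\le1$, no number has relative error below $\zeta/4$ for both. Hence (3.3) follows from (3.2) and Step 2. □

**PROOF OF LEMMA 4.1.** In case (i), apply (5.11) to $H_b$ with $s=ub$, and integrate with respect to the law of $B$.

In case (ii), $E(A'+B')^q<\infty$ and $T_\mu(u,y)=Ef((A'+uB')/y)$, where $f(z):=G(1/z)$ and $f(0):=0$. With $m=\lceil q\rceil-1$, the assumption gives $|f^{(l)}(z)|\le\text{const.}\,z^{q-l}$ for $l\le m+1$. So $f$ is $m$ times continuously differentiable on $[0,\infty)$, and $f^{(m)}$ is Hölder continuous of order $q-m$. The Taylor expansion at $A'/y$ is a polynomial in $u$ with integrable coefficients. Its remainder is at most $\text{const.}\,(uB'/y)^q$. Taking expectations gives (M3). □

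## REFERENCES

ASMUSSEN, S. and SIGMAN, K. (1996). Monotone stochastic recursions and their duals. *Probab. Engrg. Inform. Sci.* **10** 1–20.

BERAN, R. and MILLAR, P. W. (1994). Minimum distance estimation in random coefficient regression models. *Ann. Statist.* **22** 1976–1992.

BERKES, I., HORVÁTH, L. and KOKOSZKA, P. (2003). Estimation of the maximal moment exponent of a GARCH(1,1) sequence. *Econometric Theory* **19** 565–586.

BOUCHERON, S., BOUSQUET, O. and LUGOSI, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

DE HAAN, L., MERCADIER, C. and ZHOU, C. (2016). Adapting extreme value statistics to financial time series: dealing with bias and serial dependence. *Finance Stoch.* **20** 321–354.

DOUKHAN, P. (1994). *Mixing: Properties and Examples.* Springer, New York.

DREES, H. (2000). Weighted approximations of tail processes for β-mixing random variables. *Ann. Appl. Probab.* **10** 1274–1301.

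DREES, H. (2003). Extreme quantile estimation for dependent data, with applications to finance. *Bernoulli* **9** 617–657.

DREES, H. (2008). Some aspects of extreme value statistics under serial dependence. *Extremes* **11** 35–53.

DREES, H., SEGERS, J. and WARCHOŁ, M. (2015). Statistics for tail processes of Markov chains. *Extremes* **18** 369–402.

EBERLEIN, E. (1984). Weak convergence of partial sums of absolutely regular sequences. *Statist. Probab. Lett.* **2** 291–293.

GOLDIE, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* **1** 126–166.

HOLZMANN, H. and MEISTER, A. (2020). Rate-optimal nonparametric estimation for random coefficient regression models. *Bernoulli* **26** 2790–2814.

KESTEN, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* **131** 207–248.

SCHWEITZER, P. J. (1968). Perturbation theory and finite Markov chains. *J. Appl. Probab.* **5** 401–413.

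SIEGMUND, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.* **4** 914–924.
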